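# Which Closure Problems Can RoPE-based Tensor Attention Transformers Solve?

Claude

*Autonomous unpublished manuscript*

## Abstract

The $(A_{F,r})^*$ closure problem asks whether a word over a finite monoid $A$ can be cut into blocks of length at most $r$ whose products all lie in $F$. Li, Liang, Shi, Song and Wan used it to exhibit a limit of $\mathsf{RoPE}$-based tensor attention Transformers, relying on a hard instance over each nonsolvable monoid. We classify all instances. Every pair $(A,F)$ has a computable *critical length* $\rho\in\{6,7,\dots,\infty\}$. For $r<\rho$, a Transformer of constant depth, constant width and logarithmic precision solves the problem. For $r\ge\rho$, the problem is $\mathsf{NC}^1$-complete.

When $F$ is a group, we give an exact formula for $\rho$. For general $F$, solvability of $A$ offers no protection: $\rho=6$ for almost every subset of every large finite group, abelian groups included. For example, unless $\mathsf{TC}^0=\mathsf{NC}^1$, these Transformers cannot decide whether a string of the digits $3,5,6$ splits into blocks of at most six digits with sums in $\{21,23,24,25,32\}$. They can decide every such question about blocks of at most five symbols.

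## 1 Introduction

Circuit complexity is a standard way to describe what a Transformer can compute in one forward pass. Constant-depth Transformers lie in uniform $\mathsf{TC}^0$ [MS23, Chi24], so they solve no $\mathsf{NC}^1$-complete problem unless the two classes coincide. Li, Liang, Shi, Song and Wan [LLS+24] extended this bound to tensor attention [SHT23, AS24], with or without Rotary Position Embedding ($\mathsf{RoPE}$) [SAL+24].

One of their two hard tasks is the $(A_{F,r})^*$ closure problem of Allender, Arvind and Mahajan [AAM03]. This is a family of problems, one for each triple $(A,F,r)$, and it includes segmenting a text with any fixed dictionary. The underlying hardness theorem says that for nonsolvable $A$, *some* group $F\subseteq A$ and *some* $r$ give an $\mathsf{NC}^1$-complete problem. It does not identify the hard lengths, and it says nothing about solvable monoids, whose products Transformers can evaluate [LAG+23]. This leads to the following question:

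> *For which $A$, $F$ and $r$ is the closure problem beyond $\mathsf{RoPE}$-based tensor attention, and is nonsolvability of $A$ the reason?*

We answer both parts. Hardness comes from competing segmentations of the same word, which can overtake one another without ever sharing a cut. Five of them can simulate the group $S_5$ even when $A$ is cyclic. Our contributions are as follows.

- Each pair $(A,F)$ has a critical length $\rho(A,F)$. Small Transformers solve the problem below it, and the problem is $\mathsf{NC}^1$-complete from it on. Either $\rho=\infty$ or $6\le\rho\le 2^{O(|A|^3\log|A|)}$, so $\rho$ is computable (Theorems 5.7 and 7.5).
- When $F$ is a group, the setting of [AAM03], we determine $\rho$ exactly in every finite monoid. For instance, $\rho(A_5,\{1\})=61$ for the alternating group $A_5$ (Theorem 4.5).
- The least possible value $\rho=6$ is typical. In every group of order $N$, it holds for all but an $e^{-\Omega(N)}$ fraction of the subsets $F$ (Theorem 7.3).
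- Over solvable groups, a one-element set $F$ is never hard, while two elements suffice in every large cyclic group (Proposition 4.7 and Theorem 7.4).

## 2 Related Work

**Closure Problems.** The closest work is [AAM03], which began the classification of closure problems by the structure of $A$. Its Theorem 7.3 treats the case where $F$ is a group. McKenzie and Roy found a flaw in the proof of its upper bounds: the identity of $F$ need not be that of $A$. The corrigendum [AAMc] responds by either changing the definition or weakening the theorem. Our Theorem 4.5 uses the original definition and assumes nothing about the identity.

Every finite language is recognized by an aperiodic monoid, so [AAM03] already yields some hard instance over a solvable monoid. What is new here is hardness over abelian groups, for almost all $F$, and at the optimal length. For dictionaries with words of length at most two, Aaronson, Grier and Schaeffer proved an aperiodicity result [AGS19, Appendix D.2].

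**Groups in Regular Languages.** The dichotomy of [Bar89, BT88, BCST92] tests one regular language at a time. It does not by itself decide whether some $r$ is hard. Groups in the syntactic monoid of $X^*$, for finite $X$, are a classical topic in the theory of codes [Pin78, BPR10].

We borrow several tools. Lemma 4.1 is the known description of groups of binary relations [MP69]. Section 5 adapts the region method for timed automata [AD94], remembering the starting clock values as in the study of their reachability relation [CJ99]. The switch in Section 7 is the swap of two throws familiar from juggling sequences [BEGW94], and its embedding in groups is a Sidon-set argument in the style of [BS85].

**Transformers and Automata.** Liu et al. [LAG+23] simulate solvable automata with masked Transformers through the Krohn–Rhodes theorem. Section 6 follows their plan in the model of [LLS+24], which has one head, no mask and no residual connection. Jerad et al. [JSLC26] study the expressivity of $\mathsf{RoPE}$ in the weaker regime of constant precision.

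**Roadmap.** Section 3 gives the definitions. Section 4 analyzes the groups that occur in a closure problem. Section 5 establishes the critical length. Section 6 constructs the Transformers. Section 7 proves the hardness results, and Section 8 concludes.

## 3 Preliminary

Section 3.1 defines closure problems. Section 3.2 recalls solvable languages, and Section 3.3 describes the Transformer model.

### 3.1 Closure Problems

We write $[n]=\{1,\dots,n\}$. Throughout, $A$ is a finite monoid with identity $1_A$ and $N=|A|$ elements, and $v:A^*\to A$ sends a word to the product of its letters. A subgroup of a monoid may have any idempotent as its identity. Permutations and relations act on the right. Thus $Sg$ is the image of a set $S$ under a relation $g$.

**Definition 3.1** (Closure problem, Definition 7.1 from [AAM03]). For $F\subseteq A$ and $r\ge1$, put
$$A_{F,r}=\{w\in A^*:|w|\le r,\ v(w)\in F\},\qquad L_r=(A_{F,r})^*.$$
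The closure problem is membership in $L_r$.

The *cut graph* of $a_1\cdots a_n$ has vertices $0,\dots,n$. It has an arc $s\to t$ when $0<t-s\le r$ and $v(a_{s+1}\cdots a_t)\in F$. The word lies in $L_r$ exactly when there is a path from $0$ to $n$.

**Definition 3.2** (Block automaton). The states are pairs $(a,k)$ with *value* $a\in A$ and *age* $k\in\{0,\dots,r-1\}$. The only initial and final state is $q_0=(1_A,0)$. On a letter $c$, the state $(a,k)$ may

- *extend* to $(ac,k+1)$, if $k+1<r$;
- *cut* to $q_0$, if $ac\in F$.

This nondeterministic automaton accepts $L_r$. We write $\mu(w)$ for the relation that $w$ induces on its states, and put $M_r=\mu(A^*)$.

### 3.2 Solvable Languages and Circuit Complexity

A finite monoid is *solvable* if all its subgroups are. A regular language is *solvable* if its syntactic monoid is. All circuit classes are $\mathsf{DLOGTIME}$-uniform.

**Fact 3.3** ([Bar89, BT88, BIS90, BCST92]). Solvable regular languages are in $\mathsf{ACC}^0\subseteq\mathsf{TC}^0$. Nonsolvable ones are $\mathsf{NC}^1$-complete under constant-depth reductions.

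**Fact 3.4** (Standard properties, see [Eil76]).

1. The syntactic morphism of $L_r$ has the form $\eta\circ\mu$. Every subgroup of the syntactic monoid is $\eta(G)$ for a subgroup $G$ of $M_r$.
2. Let $\alpha$, $\beta$ and $w_\gamma$ be words, with $\gamma$ ranging over a finite alphabet. If $L$ is solvable, so is $\{\gamma_1\cdots\gamma_k:\alpha w_{\gamma_1}\cdots w_{\gamma_k}\beta\in L\}$.
3. If the letters act as generators of a transitive permutation group $H$, the language of words fixing a given point has syntactic monoid $H$.

### 3.3 Transformer Block

**Definition 3.5** ($\mathsf{RoPE}$-based tensor attention, from [LLS+24]). Let $Q,K_1,K_2,V_1,V_2$ be linear projections of an $n\times d$ input. Let $R_t$ rotate the $b$-th coordinate plane by $t\theta_b$. Row $i$ gives the pair of rows $(j,l)$ the score
$$s_i(j,l)=\frac1d\sum_{a=1}^d Q_{i,a}\,(R_{i-j}K_{1,j})_a\,(R_{i-l}K_{2,l})_a .$$
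Its output is the softmax-weighted average, over all pairs, of the entrywise products $V_{1,j}\odot V_{2,l}$. Plain tensor attention is the case where every $\theta_b=0$.

A Transformer alternates these layers with maps $g_0,g_1,\dots$, using floating-point numbers with $p$-bit significands and exponents. A word is given by one-hot rows, and the answer is read from the last row.

We call a Transformer *admissible* if it has $O(1)$ layers, $d=O(n)$ and $p\le\mathrm{poly}(n)$, and its parameters and maps $g_k$ are computable in $\mathsf{TC}^0$.

**Theorem 3.6** (Theorems 4.7 and 5.7 from [LLS+24]). Every language decided by an admissible Transformer is in $\mathsf{TC}^0$.

For positive results this class is too generous, since $g_0$ could do all the work. We call an admissible Transformer *small* if $d=O(1)$, $p=O(\log n)$, and each $g_k$ computes row $i$ of its output from $i$, $n$ and row $i$ of its input alone.

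## 4 Groups in a Closure Problem

Section 4.1 describes a subgroup of $M_r$ through segmentations that never meet. Section 4.2 derives the bound $r\ge6$. Section 4.3 settles the case where $F$ is a group.

### 4.1 Threads

Fix a nontrivial subgroup $G$ of $M_r$ with identity $\varepsilon$, and put $W=\mu^{-1}(G)$. Fix also a word $z$ with $\mu(z)=\varepsilon$ and $|z|\ge2r$; a suitable power of a nonempty word of $W$ will do. For each state $q$ with $q\,\varepsilon\,q$, call $B_q=\{q\}\varepsilon$ a *basic set*.

**Lemma 4.1** (Groups of relations, cf. [MP69]). Every set $S\varepsilon$ is a union of basic sets, and $G$ permutes the basic sets faithfully.

Let $B_{q_1},\dots,B_{q_m}$ be an orbit, and let $\pi(w)\in S_m$ be the permutation induced by $w\in W$. There is a run from $q_i$ to $q_j$ on $w$ if and only if $j=i\pi(w)$.

*Proof.* Since $\varepsilon$ is idempotent, any pair $q\,\varepsilon\,q'$ is joined by arbitrarily long $\varepsilon$-chains. A repeated state $x$ in such a chain satisfies $q\,\varepsilon\,x\,\varepsilon\,x\,\varepsilon\,q'$. Hence $S\varepsilon$ is a union of basic sets.

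Let $q\,\varepsilon\,q$ and $g\in G$. Applying the same observation to the middle factor of $\varepsilon=g\varepsilon g^{-1}$ gives a state $x$ with $x\,\varepsilon\,x$ and $q\,g\,x\,g^{-1}q$. Then
$$B_x\subseteq\{q\}g\varepsilon=\{q\}g\subseteq\{x\}g^{-1}g=B_x.$$
So $B_qg=\{q\}g=B_x$. If $g$ fixes every basic set, then $Sg=S\varepsilon g=S\varepsilon$ for all $S$, so $g=\varepsilon$.

A run from $q_i$ to $q_j$ on $w$ exists exactly when $q_j\in B_{q_{i\pi(w)}}$, that is, when $B_{q_j}\subseteq B_{q_{i\pi(w)}}$. The finite group $G$ preserves inclusion, so an orbit contains no strict inclusion. ∎

Fix an orbit and a word $w\in W$. For each $i$, choose a run on $w$ from $q_i$ to $q_{i\pi(w)}$, and call it *thread $i$*. Using runs on $z$, prolong the threads to the word $zwz$. Lemma 4.1, applied to $zwz$, gives the rule

$$\text{no run can begin on one thread and join another.}\tag{$*$}$$

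**Lemma 4.2** (Threads stay apart). At every time during $w$, distinct threads have distinct ages and distinct values. In particular, $m\le\min(r,N)$.

*Proof.* Two threads of age $k$ were both in $q_0$ exactly $k$ steps earlier, against $(*)$. If two threads have the same value, the younger can copy the moves of the older until the older cuts. This again contradicts $(*)$. ∎

### 4.2 Blocks of Length at Most Five

**Lemma 4.3** (No overtaking). Let $P\subseteq[m]$ satisfy $P\pi(w)=P$. Suppose that a thread of $P$ cuts only when it is the oldest thread of $P$. Then $\pi(w)$ acts on $P$ as a power of the cycle that lists $P$ by the ages of the states $q_i$.

*Proof.* Such a cut turns the oldest thread into the youngest, which preserves the cyclic order by age. So $\pi(w)$ preserves that cyclic order. ∎

**Theorem 4.4** (Short blocks are easy). If $L_r$ is nonsolvable, some subgroup of $M_r$ has an orbit for which $\pi(W)$ is nonsolvable. Every such orbit has $5\le m\le r-1$. In particular, $L_r$ is solvable whenever $r\le5$.

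*Proof.* By Fact 3.4, $M_r$ has a nonsolvable subgroup. It acts faithfully on the basic sets, so its action on some orbit is nonsolvable. This forces $m\ge5$, and Lemma 4.2 gives $m\le r$.

Suppose $m=r$. Then all ages are occupied at all times. At each step the thread of age $r-1$ must cut, and by Lemma 4.2 no other thread does. Lemma 4.3 makes $\pi(W)$ cyclic, a contradiction. ∎

### 4.3 The Case Where $F$ Is a Group

Let $F$ be a subgroup of $A$ with identity $e$. Let $G_e\supseteq F$ be the group of units of the monoid $eAe$. Consider sets $T$ of cosets $Fu$, with $u\in G_e$, on which the stabilizer $\{g\in G_e:Tg=T\}$ induces a nonsolvable permutation group. Define $\nu(A,F)$ as the least size of such a set, or $\infty$ if there is none.

**Theorem 4.5** (Exact threshold). If $F$ is a group, then $L_r$ is nonsolvable if and only if $r\ge\nu(A,F)+1$.

*Proof.* Suppose $L_r$ is nonsolvable. Take an orbit as in Theorem 4.4, with $q_i=(a_i,k_i)$, and put $H=\pi(W)$.

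**Step 1: types.** The *type* of a state $(a,k)$ is the set $Fa$. A letter $c$ changes type $C$ to $Cc$ under either move, because $Fac=F$ when $ac\in F$. So the types $C_i=Fa_i$ satisfy
$$C_i\,v(w)=C_{i\pi(w)}\qquad(w\in W).$$
Hence $H$ induces a permutation group $\bar H$ on $\{C_1,\dots,C_m\}$.

**Step 2: $\bar H$ is nonsolvable.** Threads that start with equal types keep equal types. Suppose that thread $i$ cuts while an older thread $j$ has the same type. By Lemma 4.2, thread $j$ extends on this letter, say to $(b,k')$. Its new type is that of $q_0$, so $Fb=F$. Thread $i$ could instead have extended to a state $(f,k)$ with $f\in F$ and $k<k'$.

Let $c$ be the product of the letters from here to the next cut of thread $j$. Then $bc\in F$, so $Fc=Fbc=F$, and therefore $fc\in F$. Thus thread $i$ could have waited and cut together with thread $j$, against $(*)$.

By Lemma 4.3, the kernel of $H\to\bar H$ acts as a cyclic group on each class of threads of equal type. The kernel is therefore abelian, and $\bar H$ is nonsolvable.

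**Step 3: moving into $G_e$.** A thread cuts at least twice on $z$, so $z$ has a factor with product in $F$. Hence $v(z)=xy$ for some $x=xe$ and $y=ey$. Note that $C_ixy=C_i$.

Put $u_i=ea_ix\in eAe$, so that $Fu_i=C_ix$. Following thread $i$ to a cut gives $b_i$ with $a_ib_i\in F$. Then $Fu_iyb_i=C_ib_i=F$, so $f_i=u_iyb_i$ lies in $F$. Thus $yb_if_i^{-1}$ is a right inverse of $u_i$ in the finite monoid $eAe$, and $u_i\in G_e$.

For $w\in W$, put $h_w=y\,v(w)\,x\in eAe$. Then $Fu_ih_w=Fu_{i\pi(w)}$. This gives $u_ih_w\in G_e$, and so $h_w\in G_e$. The map $C_i\mapsto Fu_i$ is injective, since multiplication by $y$ inverts it. The stabilizer of $\{Fu_1,\dots,Fu_m\}$ therefore induces a group containing a copy of $\bar H$. Hence $\nu\le m\le r-1$.

**Step 4: the converse.** Now let $T=\{Ft_1,\dots,Ft_m\}$ attain $m=\nu$, and let $r\ge m+1$. By minimality, the stabilizer of $T$ is transitive on $T$.

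A *round* is a list of $m$ elements, one from each coset in $T$. For each $g$ in the stabilizer, choose a sequence of at least two rounds that starts with $t_1,\dots,t_m$ and ends with $t_1g^{-1},\dots,t_mg^{-1}$. Choose it so that the order of the cosets changes by at most one adjacent swap between rounds. Discard the first $m-1$ entries and call the rest $\lambda_0=t_m,\lambda_1,\lambda_2,\dots$. Let $w_g$ have letters $\lambda_{t-1}\lambda_t^{-1}$.

Multiplying all labels $\lambda_t$ on the right by one element of $G_e$ does not change the letters. So $w_{g_1}\cdots w_{g_k}$ is also labeled by a sequence of such rounds, and its last label is $t_m(g_1\cdots g_k)^{-1}$. Two vertices within distance $r$ are joined exactly when their labels lie in the same coset. Each coset recurs within $m+1$ steps. The word is therefore in $L_r$ exactly when $g_1\cdots g_k$ fixes $Ft_m$. By Fact 3.4, $L_r$ is nonsolvable. ∎

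**Corollary 4.6.** If $A$ is solvable and $F$ is any subgroup of $A$, then $L_r\in\mathsf{ACC}^0$ for all $r$. If $A$ is a nonsolvable group and $F=\{1_A\}$, then $L_r$ is nonsolvable exactly when $r$ exceeds the least order of a nonsolvable subgroup of $A$.

*Proof.* In the first case $\nu=\infty$. In the second, the stabilizer of $T$ acts freely on $T$, and every subgroup is its own stabilizer. ∎

The same method handles one-element sets.

**Proposition 4.7.** If $A$ is a solvable group and $F=\{f\}$, then $L_r$ is solvable for all $r$.

*Proof.* Take any orbit of any nontrivial subgroup of $M_r$, and let the type of $(a,k)$ be the coset $\langle f\rangle a$. As in Step 1, $\pi(W)$ permutes the types by right multiplication. The induced group is solvable because $A$ is.

Left multiplication by $f$ orders each coset cyclically. Threads of one type have distinct values in that coset. A letter multiplies these values on the right, which preserves their cyclic order. A cut then moves one value a single step, from $f$ to $1_A$, where no other thread is. So the cyclic order never changes, and the kernel of the action on types is abelian. Thus $\pi(W)$ is always solvable, and Theorem 4.4 applies. ∎

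## 5 The Critical Length

We now compare different values of $r$. Section 5.1 places all of them in one timed system. Section 5.2 characterizes nonsolvability by certificates in that system, and Section 5.3 shortens the certificates.

### 5.1 Timed Runs

We rescale time so that a block may last one time unit. All times are rational.

**Definition 5.1** (Timed run). A *configuration at time $\tau$* is a map $\sigma:A\to(\tau,\tau+1]\cup\{-\infty\}$. Its finite values are *deadlines*. It is *accepting* if $\sigma(1_A)=\tau+1$. The *initial* configuration is at time $0$ and has the single deadline $\sigma(1_A)=1$.

A *step* $(c,\tau')$ consists of a letter $c$ and a time $\tau'\in(\tau,\tau+1]$ that exceeds no deadline. It produces the configuration
$$\sigma'(b)=\max\{\sigma(a):ac=b,\ \sigma(a)>\tau'\}$$
at time $\tau'$, with one exception. If $ac\in F$ for some $a$ that has a deadline, the step *cuts* and sets $\sigma'(1_A)=\tau'+1$.

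A *timed run* applies the same steps to each member of a tuple of configurations at a common time. Its *phases* are the fractional parts of its times and deadlines.

A *retiming* is an increasing bijection $\varphi$ of $\mathbb Q$ with $\varphi(t+1)=\varphi(t)+1$. For a set $S$ of states of the block automaton, put
$$\sigma_S^\tau(a)=\max\{\tau+1-k/r:(a,k)\in S\}.$$

**Lemma 5.2** (Properties of timed runs).

1. Steps commute with pointwise maxima of configurations.
2. The step $(c,\tau+1/r)$ takes $\sigma_S^\tau$ to $\sigma_{S\mu(c)}^{\tau+1/r}$. Also, $\sigma_S^\tau$ is accepting exactly when $q_0\in S$.
3. Retimings send timed runs to timed runs and preserve acceptance.
4. For $\tau<\tau''<\tau'$, a step $(c,\tau')$ has the same effect as $(c,\tau'')$ followed by $(1_A,\tau')$.

*Proof.* Parts 1 and 3 are immediate from the definition. For Part 2, the deadline $\tau+1-k/r$ survives the step exactly when $k+1<r$. In that case it equals the deadline of age $k+1$ at the new time.

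For Part 4, no deadline expires in the first of the two steps. If that step does not cut, no element of $F$ has a deadline afterwards, so the second does not cut either. If it does cut, some $ac\in F$ has a deadline afterwards. The second step then cuts too, and overwrites the new deadline by $\tau'+1$. In both cases the result is that of $(c,\tau')$. ∎

### 5.2 Certificates

**Definition 5.3** (Certificate). A *certificate of size $\ell$* consists of configurations $\sigma_1,\dots,\sigma_\ell$ at a common time $\tau$, a group $H\le S_\ell$, and sets $I,Y\subseteq[\ell]$, such that the language
$$K=\{h_1\cdots h_k\in H^*:Ih_1\cdots h_k\cap Y\neq\emptyset\}$$
is nonsolvable. It also contains the following timed runs:

- (i) a run from the initial configuration to $\max_{i\in I}\sigma_i$;
- (ii) for each $h\in H$, a run from $(\sigma_1,\dots,\sigma_\ell)$ to $(\sigma_{1h},\dots,\sigma_{\ell h})$;
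- (iii) a run from $(\sigma_1,\dots,\sigma_\ell)$ to a tuple whose accepting members are exactly those indexed by $Y$.

In (i) and (ii), the endpoint may be shifted in time by an integer.

**Lemma 5.4** (Soundness). If a certificate has at most $r$ phases in total, then $L_r$ is nonsolvable.

*Proof.* Apply a retiming that fixes $0$ and sends every phase into $\frac1r\mathbb Z$. By Part 4 of Lemma 5.2, we may subdivide all steps to duration $1/r$. Let $\alpha$, $w_h$ and $\beta$ be the words read by the runs (i), (ii) and (iii).

By Part 1, reading $\alpha w_{h_1}\cdots w_{h_k}$ leads to $\max\{\sigma_i:i\in Ih_1\cdots h_k\}$, up to an integer shift. By Part 2,
$$\alpha w_{h_1}\cdots w_{h_k}\beta\in L_r\iff h_1\cdots h_k\in K.$$
Fact 3.4 finishes the proof. ∎

**Lemma 5.5** (Completeness). If $L_r$ is nonsolvable, there is a certificate of size at most $N^2$ with at most $r$ phases.

*Proof.* Choose a subgroup $G$ of $M_r$ with $\eta(G)$ nonsolvable. Passing to the last term of its derived series, we may assume that $G$ is generated by commutators. If words $x,y$ represent elements of $G$ and $k=r|G|$, then $x^{k-1}y^{k-1}xy$ represents their commutator. So each $g\in G$ is represented by a word $w_g$ whose length is divisible by $r$.

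For words $\alpha,\beta$, put
$$K_{\alpha,\beta}=\{g_1\cdots g_k\in G^*:\alpha w_\varepsilon w_{g_1}\cdots w_{g_k}\beta\in L_r\}.$$
The syntactic monoid of this language is a quotient of $G$. If $g$ is trivial in all these quotients, no context distinguishes $w_g$ from $w_\varepsilon$, so $\eta(g)=\eta(\varepsilon)$. Hence $\eta(G)$ is a quotient of a subgroup of the product of these finitely many quotients. We may therefore fix $\alpha,\beta$ with $K_{\alpha,\beta}$ nonsolvable.

The set $S=\{q_0\}\mu(\alpha)\varepsilon$ is a union of basic sets. For each value occurring in $S$, pick a basic set inside $S$ that contains the youngest state of $S$ with that value. By Lemma 4.2, the orbits of the picked sets together contain $\ell\le N^2$ sets $B^1,\dots,B^\ell$.

Let $I$ index the picked sets, and let $H$ be the image of $G$ in $S_\ell$. Put
$$\tau=|\alpha w_\varepsilon|/r,\qquad \sigma_i=\sigma^\tau_{B^i},\qquad Y=\{i:q_0\in B^i\mu(\beta)\}.$$
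Then $\max_{i\in I}\sigma_i=\sigma_S^\tau$. Reading $\alpha w_\varepsilon$, the words $w_g$, and $\beta$ in steps of duration $1/r$ gives the required runs. As in Lemma 5.4, $K_{\alpha,\beta}$ is the inverse image of $K$ under $G^*\to H^*$. So $K$ is nonsolvable. ∎

### 5.3 Computing the Critical Length

Put $r_{\max}(N)=((N^2)!+3)\,(2N^3+4)^{2N^3+3}=2^{O(N^3\log N)}$.

**Lemma 5.6** (Shortening). If there is a certificate of size $\ell\le N^2$, there is one with at most $r_{\max}(N)$ phases.

*Proof.* Let $\Phi$ consist of the fractional parts of $0$, of $\tau$, and of the deadlines of $\sigma_1,\dots,\sigma_\ell$. Consider a tuple occurring in a run at time $t$. Its *pattern* records which entries are finite. It also records the relative order, with ties, of the elements of $\Phi$ and the fractional parts of $t$ and of those entries. At most $D=2N^3+3$ numbers are involved, so a run sees at most $(D+1)^D$ patterns.

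Suppose a run has the same pattern at times $t<t'$. Some increasing bijection of $[0,1)\cap\mathbb Q$ fixes $\Phi$ and sends the fractional parts at time $t'$ to the corresponding ones at time $t$. Extend it periodically and add an integer, to get a retiming $\varphi$ with $\varphi(t')=t$. A point of $(t,t+1]$ is determined by its fractional part, so $\varphi$ sends the later tuple to the earlier one.

Delete the steps between $t$ and $t'$, and apply $\varphi$ to the rest of the run. On $\Phi+\mathbb Z$, the map $\varphi$ is an integer shift. The shorter run therefore still satisfies its condition (i), (ii) or (iii).

We may thus assume that every run has fewer than $(D+1)^D$ steps. There are at most $\ell!+2$ runs, and each step contributes at most one phase outside $\Phi$. ∎

**Theorem 5.7** (Critical length). For every pair $(A,F)$ there is $\rho=\rho(A,F)$ such that $L_r$ is nonsolvable exactly when $r\ge\rho$. Either $\rho=\infty$ or $6\le\rho\le r_{\max}(N)$. Moreover, $\rho$ is computable from $F$ and the multiplication table of $A$.

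*Proof.* If $L_r$ is nonsolvable, Lemmas 5.5 and 5.4 show that $L_{r'}$ is nonsolvable for all $r'\ge r$. With Lemma 5.6, they show the same for $r'=r_{\max}(N)$. Theorem 4.4 gives $\rho\ge6$. To compute $\rho$, examine the syntactic monoid of $L_r$ for each $r\le r_{\max}(N)$. ∎

## 6 Transformers Below the Critical Length

Section 6.1 shows that one layer can sum over the pairs satisfying a polynomial equation. Section 6.2 uses this to simulate solvable automata. The frequencies $\theta_b$ are arbitrary fixed floating-point numbers, so plain tensor attention is covered too.

### 6.1 A Single Layer

**Lemma 6.1** (Selection). Suppose row $i$ holds a tuple $x_i$ of $O(1)$ integers of magnitude $\mathrm{poly}(n)$. Let $P,u,u'$ be fixed integer polynomials, with $P(x_i,x_j,x_l)\ge0$ for all $i,j,l$. Suppose that
$$Z_i=\{(j,l):P(x_i,x_j,x_l)=0\}$$
has size $1$ for all $i$, or size $i$ for all $i$. Then one layer of a small Transformer gives row $i$ the exact value of $\sum_{(j,l)\in Z_i}u(x_j)u'(x_l)$. The same layer can do this for any constant number of pairs $u,u'$.

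*Proof.* Write $P=\sum_b f_b(x_i)f'_b(x_j)f''_b(x_l)$, and let $\lambda=C\lceil\log(n+1)\rceil$ for a large constant $C$. In the $b$-th plane, use the query $-\lambda d\,f_b(x_i)\,(1,1)$ and the keys
$$f'_b(x_j)(\cos j\theta_b,\sin j\theta_b),\qquad f''_b(x_l)(\cos l\theta_b,\sin l\theta_b).$$
The preceding map $g_k$ writes these vectors and the values $u,u'$ into separate coordinates, and $0/1$ weight matrices select them. The sines and cosines are computable to the working precision in $\mathsf{TC}^0$ [LLS+24, Lemma 5.1].

After rotation, both keys are multiples of the unit vector $(\cos i\theta_b,\sin i\theta_b)$. The score is therefore $-\lambda P(x_i,x_j,x_l)$, and the pairs outside $Z_i$ have total weight at most $n^2e^{-\lambda}$.

All terms in the scores and values have magnitude $\mathrm{poly}(n)$. For a large enough $p=O(\log n)$, the exponentials are within range, and rounding changes the output by at most $\mathrm{poly}(n)2^{-p}$. So we can make the output differ from the average over $Z_i$ by less than $1/(4n)$. The next map multiplies by $|Z_i|$ and rounds to the nearest integer. ∎

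### 6.2 Multiple Layers

**Theorem 6.2.** Every solvable regular language is decided by a small Transformer.

*Proof.* By the Krohn–Rhodes theorem [KR65], the language is recognized by a finite cascade of components of two kinds. A *counter* adds an increment modulo a prime. A *flip-flop* keeps its bit or overwrites it. The instruction of a component at time $i$ depends only on the $i$-th letter and the states of earlier components at time $i-1$. Acceptance depends only on the final states.

We handle the components in order. Inductively, row $i$ knows its *record*: the $i$-th letter, and the states at times $i-1$ and $i$ of the components already handled. The record determines the instruction of the next component. Let $c_i$ be the increment for a counter, or the indicator of an overwrite for a flip-flop. Put $y_i=c_1+\dots+c_i$. We apply Lemma 6.1 up to three times.

1. Take $P=(j+l-i-1)^2$. Each $j\in[i]$ occurs in exactly one pair of $Z_i$, and no other $j$ occurs. So row $i$ obtains the sum of the one-hot encodings of records $1,\dots,i$.
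2. Take $P=(j-i)^2+(l-i')^2$, where row $i$ stores $i'=\max(i-1,1)$. Row $i$ now knows these sums for both $i$ and $i-1$. It recovers its own record, together with $y_{i-1}$ and $y_i$. This completes a counter.
3. For a flip-flop, let $\kappa_i$ be $1$ if $y_{i-1}>0$, and $0$ otherwise. Take
$$P=(j-i)^2+\kappa_i\big((y_l-y_{i-1})^2+(c_l-1)^2\big)+(1-\kappa_i)(l-i)^2.$$
Row $i$ keeps its record through $j$. Through $l$ it reads the last overwrite before time $i$, if there is one. This determines the states at times $i-1$ and $i$.

After the last component, row $n$ knows whether to accept. ∎

## 7 Hardness

Section 7.1 describes a pattern that forces $\rho=6$. Section 7.2 realizes it over cyclic groups and for almost all $F$. Section 7.3 reduces $F$ to two elements, and Section 7.4 states the classification for Transformers.

### 7.1 A Switch

Let $w_0,w_1$ be words of length $13$. We call them a *switch pair* if, for $r=6$, the cut graph of every concatenation of copies of them has exactly the following arcs. Start with all arcs $t\to t+5$. For each copy of $w_1$, beginning at vertex $o$, replace $o+1\to o+6$ and $o+2\to o+7$ by
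$$o+1\to o+7,\qquad o+2\to o+6 .$$

**Lemma 7.1.** If $(A,F)$ has a switch pair, then $\rho(A,F)=6$.

*Proof.* There is a unique maximal path from $0$. At a boundary $o$ of the copies, let $t$ be its last vertex with $t\le o$, and put $x=(t-o)\bmod5$. Initially $x=0$, and the word is accepted exactly when $x=0$ at the end.

Reading $w_0$ sends $x$ to $x-13$. Reading $w_1$ first exchanges $1$ and $2$, and then subtracts $13$. These permutations generate a group containing a $5$-cycle and a transposition, which is $S_5$. So $L_6$ is nonsolvable by Fact 3.4, and Theorem 4.4 gives $\rho=6$. ∎

### 7.2 Digit Sums and Typical Instances

**Theorem 7.2** (Digit sums). For every $N\ge30$, we have $\rho(\mathbb Z_N,\{21,23,24,25,32\})=6$. The language $L_6$ remains nonsolvable when restricted to the letters $3,5,6$.

*Proof.* Take
$$w_0=5555555555555,\qquad w_1=5555566355555.$$
In any concatenation, the first $t$ digits sum to $5t+\delta_t$. Here $\delta_{o+6}=1$ and $\delta_{o+7}=2$ for each copy of $w_1$ beginning at $o$, and $\delta_t=0$ otherwise.

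A block from $s$ to $t$ of length $j\le6$ has sum $5j+\delta$, where $\delta=\delta_t-\delta_s\in[-2,2]$. This sum lies in $[3,32]$, so its residue modulo $N$ determines $(j,\delta)$. The five allowed sums correspond to
$$(4,1),\quad(5,-2),\quad(5,-1),\quad(5,0),\quad(6,2).$$
The first gives the arcs $o+2\to o+6$, and the last gives $o+1\to o+7$. The other three give every arc of length five except those entering $o+6$ and $o+7$. So $w_0,w_1$ is a switch pair, and the proof of Lemma 7.1 uses no other letters. ∎

**Theorem 7.3** (Six is typical).

1. There is an absolute constant $c>0$ with the following property. If $A$ is a group of order $N>10920$, a uniformly random $F\subseteq A$ has $\rho(A,F)=6$ with probability at least $1-e^{-cN}$.
2. For every nontrivial finite monoid $B$, some $F\subseteq B^{16}$ has $\rho(B^{16},F)=6$.

*Proof.* We use fifteen names $x_0,\dots,x_{12},y,z$. In a concatenation, give vertex $t$ the name $x_{t\bmod13}$. The exception is that $o+6$ and $o+7$ are named $y$ and $z$ in each copy of $w_1$.

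Let $E$ be the set of ordered pairs of names that occur at distances $1,\dots,6$. A pair of names determines whether the switch pattern requires an arc. Since $6+6<13$, no pair occurs together with its reverse. Hence $|E|\le\binom{15}2=105$.

*Part 1.* Assign group elements to the names. Give a pair $(\xi,\xi')$ the value $\xi\xi'^{-1}$, and take the values of adjacent pairs as the letters. The product of a block is then the value of its pair of endpoints.

Under a uniformly random assignment, each pair has a uniform value. Two different pairs have the same value with probability $1/N$, because some name occurs in just one of them. Let $U\subseteq A$ have size at most $N/210$. The probability that two values coincide, or that some value lies in $U$, is at most
$$\frac{5460}{N}+\frac12<1.$$

We can therefore greedily choose at least $N/22050$ assignments whose values are all distinct, both within and across assignments. Each gives a switch pair for a random $F$ with probability at least $2^{-105}$. These events are independent, and Lemma 7.1 applies.

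*Part 2.* There are $16$ adjacent pairs of names. Fix $b\ne1_B$. Let the letter for the $k$-th such pair have $b$ in coordinate $k$ and $1_B$ elsewhere. A block of length at most six has distinct letters. Its product thus determines its set of letters, and hence the names of its endpoints. Let $F$ consist of the products of the required arcs. ∎

By Part 2, an equational condition on $A$, such as commutativity or idempotence, makes all closure languages solvable only if it forces $A$ to be trivial.

### 7.3 Two-Element Sets

The next theorem shows that Proposition 4.7 is sharp.

**Theorem 7.4.** There is an integer $M$ such that $\rho(\mathbb Z_N,\{1,M\})=6$ for all sufficiently large $N$.

*Proof.* We first work in $\mathbb Z^2$ with $F=\{e_1,e_2\}$, the standard basis. Place five tokens at the points $(100i,0)$, $i\in[5]$. A *move* adds $e_1$ or $e_2$ to one token and uses its new position to label the next vertex. Vertex $0$ is labeled by the position of token $5$, and we treat the five preceding moves as having been in the order $12345$. The letters are the differences of consecutive labels.

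Suppose that every token moves at least once in any six consecutive moves, and that the tokens stay at $\ell_1$-distance at least $10$. Then consecutive vertices of a token are joined by an arc, and no arc joins different tokens.

If the last five moves were $12345$, the continuation
$$12354\quad12534\quad15234\quad51234\quad5$$
obeys the first condition and again ends in $12345$. It gives token $5$ one more move than the others. For another token $i$, first move $1,\dots,i$, then use the same continuation with the tokens renamed cyclically, and finally move $i+1,\dots,5$.

Let all these moves add $e_1$, except possibly one move of token $i$. Up to a common translation, this shifts token $i$ by $e_1$ or $e_2$. Shifting the other four tokens instead shifts token $i$ by $-e_1$ or $-e_2$.

We can now carry out any permutation $g\in S_5$ of the five starting points. Lift token $i$ to height $100i$, slide the tokens horizontally, and lower them. They stay far enough apart, since each continuation moves a token at most six times. Finish with rounds of five $e_1$-moves, each differing from the last by one adjacent swap, until the tokens move in left-to-right order. Call the resulting word $w_g$.

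Up to translation and renaming, we are back at the start. Hence the cut graph of $w_{g_1}\cdots w_{g_k}$ has a path from its first vertex to its last exactly when $g_1\cdots g_k$ fixes $5$.

Only finitely many letters are used. For a suitable $M$ and all large $N$, the map $(a,b)\mapsto a+Mb\bmod N$ is injective on the set consisting of $F$ and all sums of at most six letters. It therefore preserves the cut graphs. Fact 3.4 and Theorem 4.4 finish the proof. ∎

### 7.4 Classification Result

**Theorem 7.5** (Main result). Let $A$ be a finite monoid, $F\subseteq A$ and $r\ge1$. The following hold for both plain and $\mathsf{RoPE}$-based tensor attention.

- If $r<\rho(A,F)$, the $(A_{F,r})^*$ closure problem is in $\mathsf{ACC}^0$, and a small Transformer solves it.
- If $r\ge\rho(A,F)$, it is $\mathsf{NC}^1$-complete, and no admissible Transformer solves it unless $\mathsf{TC}^0=\mathsf{NC}^1$.

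*Proof.* Combine Theorem 5.7 and Fact 3.3 with Theorem 6.2 in the first case, and with Theorem 3.6 in the second. ∎

**Corollary 7.6** (Dictionary segmentation). For every finite set $X$ of words of length at most five, a small Transformer decides $X^*$. There is a set of words of length at most six, over three letters, for which no admissible Transformer does so unless $\mathsf{TC}^0=\mathsf{NC}^1$.

*Proof.* Let $A$ be the monoid of words of length at most five, with a zero representing all longer words, and put $F=X$. Then $X^*$ is the restriction of $L_5$ to the original alphabet, so it is solvable by Theorem 4.4. The second claim follows from Theorem 7.2. ∎

## 8 Conclusion

Assuming $\mathsf{TC}^0\ne\mathsf{NC}^1$, one computable number determines which closure problems over $(A,F)$ a $\mathsf{RoPE}$-based tensor attention Transformer can solve. On this family, linear width and polynomial precision add nothing to constant width and logarithmic precision. When $F$ is a group, the threshold is governed by the nonsolvable subgroups of $A$. For a typical subset of a large group it equals six, even if the group is cyclic.

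Our constructions allow general threshold circuits as row-wise maps and give those maps the position and the length. We do not address learnability. It also remains open how large a finite critical length can be. Minimal nonsolvable groups give $\rho=N+1$, while our upper bound is $2^{O(N^3\log N)}$.

## References

- [AAM03] E. Allender, V. Arvind, M. Mahajan. Arithmetic complexity, Kleene closure, and formal power series. *Theory Comput. Syst.* 36(4), 2003.
- [AAMc] E. Allender, V. Arvind, M. Mahajan. Corrigendum to [AAM03]. ECCC TR99-008, Comment 1.
- [AD94] R. Alur, D. Dill. A theory of timed automata. *Theoret. Comput. Sci.* 126, 1994.
- [AGS19] S. Aaronson, D. Grier, L. Schaeffer. A quantum query complexity trichotomy for regular languages. FOCS 2019; arXiv:1812.04219.
- [AS24] J. Alman, Z. Song. How to capture higher-order correlations? Generalizing matrix softmax attention to Kronecker computation. ICLR 2024.
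- [Bar89] D. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in $\mathsf{NC}^1$. *J. Comput. Syst. Sci.* 38, 1989.
- [BCST92] D. Barrington, K. Compton, H. Straubing, D. Thérien. Regular languages in $\mathsf{NC}^1$. *J. Comput. Syst. Sci.* 44, 1992.
- [BEGW94] J. Buhler, D. Eisenbud, R. Graham, C. Wright. Juggling drops and descents. *Amer. Math. Monthly* 101, 1994.
- [BIS90] D. Barrington, N. Immerman, H. Straubing. On uniformity within $\mathsf{NC}^1$. *J. Comput. Syst. Sci.* 41, 1990.
- [BPR10] J. Berstel, D. Perrin, C. Reutenauer. *Codes and Automata*. Cambridge University Press, 2010.
- [BS85] L. Babai, V. Sós. Sidon sets in groups and induced subgraphs of Cayley graphs. *European J. Combin.* 6, 1985.
- [BT88] D. Barrington, D. Thérien. Finite monoids and the fine structure of $\mathsf{NC}^1$. *J. ACM* 35, 1988.
- [Chi24] D. Chiang. Transformers in uniform $\mathsf{TC}^0$. arXiv:2409.13629.
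- [CJ99] H. Comon, Y. Jurski. Timed automata and the theory of real numbers. CONCUR 1999.
- [Eil76] S. Eilenberg. *Automata, Languages, and Machines*, Vol. B. Academic Press, 1976.
- [JSLC26] S. Jerad, A. Svete, J. Li, R. Cotterell. Disentangling the expressivity of RoPE. arXiv:2608.11909.
- [KR65] K. Krohn, J. Rhodes. Algebraic theory of machines I. *Trans. Amer. Math. Soc.* 116, 1965.
- [LAG+23] B. Liu, J. Ash, S. Goel, A. Krishnamurthy, C. Zhang. Transformers learn shortcuts to automata. ICLR 2023.
- [LLS+24] X. Li, Y. Liang, Z. Shi, Z. Song, M. Wan. Theoretical constraints on the expressive power of $\mathsf{RoPE}$-based tensor attention Transformers. arXiv, December 2024.
- [MP69] J. Montague, R. Plemmons. Maximal subgroups of the semigroup of relations. *J. Algebra* 13, 1969.
- [MS23] W. Merrill, A. Sabharwal. The parallelism tradeoff: limitations of log-precision transformers. *TACL* 11, 2023.
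- [Pin78] J.-É. Pin. Sur le monoïde syntactique de $L^*$ lorsque $L$ est un langage fini. *Theoret. Comput. Sci.* 7, 1978.
- [SAL+24] J. Su, M. Ahmed, Y. Lu, S. Pan, W. Bo, Y. Liu. RoFormer: enhanced Transformer with rotary position embedding. *Neurocomputing* 568, 2024.
- [SHT23] C. Sanford, D. Hsu, M. Telgarsky. Representational strengths and limitations of Transformers. NeurIPS 2023.
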